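# SpectroGpt: Asymptotically Exact Verification of Wide GPT Models Near Initialization at Any Polynomial Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound verifiers now run on GPT-2, but they lose precision with depth, and the distance between their certified radius and the true one is unknown. We prove that this loss is avoidable for wide models near initialization. We consider the GPT-2 architecture with width $d$, fixed context length and head dimension, and $L\le d^a$ residual sublayers scaled by $L^{-1/2}$, for any fixed $a$. Our verifier, SpectroGpt, is deterministic, is sound for all weights, and runs in polynomial time in exact arithmetic. For a fixed normalized input and Gaussian weights, with high probability it determines the $\ell_p$ robustness radius, $2\le p\le\infty$, within a factor $1+d^{-1/10}$. Given the initialization, it does so simultaneously for every model within a distance of $d^{1/300}$ initial standard deviations whose margin is at least $d^{-1/100}$. In contrast, linearizing each sublayer at its center and adding a symmetric remainder loses a factor $d^{-o(1)}(L/d)^{1/4}$ at initialization, even with the tightest remainder sets and unlimited memory.

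## 1 Introduction

Transformer verification has progressed from small encoders [3, 4] to standard GPT architectures. ZonoGpt, by Duong, Le and Nguyen [1], reaches GPT-2 Medium by linearizing whole residual components and enclosing their errors in a structured zonotope. Depth still matters, however. On GPT-2 Medium, its best variant verifies 234 of 360 instances with two blocks and 34 of 360 with 24 blocks.

This raises a basic question: *must an efficient verifier lose precision as a GPT gets deeper?* Certification is NP-hard even for one attention head [5], so a positive result needs an assumption on the weights. We study models at and near random initialization, where depth is already an obstacle. GPT-2 scales its $L$ residual branches by $L^{-1/2}$ [2], and the model is stable because their contributions cancel. A verifier that adds their magnitudes pays a factor $\sqrt L$. To avoid this, it must certify the cancellation for all perturbations at once.

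We introduce SpectroGpt, which does so with two mechanisms. First, it propagates a Taylor polynomial through the whole network and bounds the accumulated terms by spectral norms. Second, it represents all truncation errors by symbols that share one $\ell_1$ ball, and validates that ball by a fixed-point test.

**Contributions.** For fixed context length and head dimension, and $L\le d^a$, we prove the following.

1. SpectroGpt is sound for all weights and runs in polynomial time for each fixed $a$ (§4).
2. At a fixed normalized input and a Gaussian initialization, it certifies with high probability a linearization error of $d^{-1/8+o(1)}\|\delta\|^2$. This covers all joint perturbations $\delta$ of input and weights with $\|\delta\|\le d^{1/200}$, and neither exponent depends on depth (Theorem 2).
3. It therefore finds the robustness radius up to a factor $1+o(1)$ for every nearby model whose margin is not too small (Theorem 3).
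4. First-order fusion at the center cannot achieve this once $L\ge d^{1+\Omega(1)}$ (Theorem 4).

The guarantees are asymptotic in $d$, and the exponent of the running time is large and grows with $a$. The precision guarantee does not cover pretrained checkpoints, which lie far from their initialization. We have not optimized the exponents.

## 2 Background

**GPT Models.** Fix the context length $S$, the head dimension $d_h$, the number of classes, and $\tau>0$. We write $\|\cdot\|$ for the Euclidean or spectral norm. Let $\Pi=I-\mathbf 1\mathbf 1^\top/d$ and

$$\sigma(v)=\|\Pi v\|^2/d,\qquad \rho(t)=(\tau+t)^{-1/2},\qquad \operatorname{LN}(v)=\rho(\sigma(v))\,\Pi v .$$

A state $x$ consists of $S$ tokens in $\mathbb R^d$. The model has an even number $L$ of sublayers

$$\Phi_l(x)_s=x_s+L^{-1/2}\,V_l\,h_l(x)_s,\qquad 0\le l<L .$$

For even $l$, $h_l$ concatenates $d/d_h$ causal softmax heads whose queries, keys and values are $W_l\operatorname{LN}(x_s)$, with $W_l\in\mathbb R^{3d\times d}$. For odd $l$, $h_l(x)_s=g(W_l\operatorname{LN}(x_s))$, where $W_l\in\mathbb R^{4d\times d}$ and $g$ is tanh-GELU.

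Write $x_{l+1}=\Phi_l(x_l)$, and let $x_{l,s}$ be token $s$ of $x_l$. The logits are $f(x_0;\theta)=W_L\operatorname{LN}(x_{L,S})$. The vector $\theta$ lists all entries of the $W_l$ and $V_l$, multiplied by $\sqrt d$. *Random initialization* means that $\theta$ is standard Gaussian. This is GPT-2's scheme with standard deviation $d^{-1/2}$ in place of $0.02$. Biases are zero and LayerNorm gains are one.

**Robustness Radius.** Let $c_*$ be the predicted class and $M_c=f_{c_*}(x_0;\theta)-f_c(x_0;\theta)$. The *margin* is $\min_{c\ne c_*}M_c$. The radius $r_p$ is the infimum of $\|x-x_0\|_p$ over inputs $x$ with $f_c(x;\theta)\ge f_{c_*}(x;\theta)$ for some $c\ne c_*$. All tokens may be perturbed.

**Residual Taylor Expansion.** A *first-order analysis* of an input ball computes sets $\mathcal Z_l$, where $\mathcal Z_0$ contains the ball and

$$\mathcal Z_{l+1}\supseteq x_{l+1}+D\Phi_l(x_l)(\mathcal Z_l-x_l)+\mathcal R_l . \tag{1}$$

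Here $\mathcal R_l=-\mathcal R_l$ contains $\Phi_l(x)-x_{l+1}-D\Phi_l(x_l)(x-x_l)$ for every state $x$ reachable at sublayer $l$. The analysis certifies the ball if the head assigns class $c_*$ to all of $\mathcal Z_L$. The fully fused variant ZonoGpt-F of [1] has this form.

## 3 Motivating Example

We model the second-order error of a logit by

$$E(\delta)=N^{-1/2}\sum_{j=1}^N s_j\,(w_j\cdot\delta)^2,\qquad N=dL,\quad \|\delta\|\le1 .$$

The $s_j$ are random signs, and the $w_j$ form $L$ independent random orthonormal bases, one for each sublayer.

**Precision.** Bounding each neuron separately gives $|E|\le\sqrt N$. Bounding each sublayer exactly gives $|E|\le\sqrt{L/d}$, which still diverges with depth. The true maximum is the spectral norm of $N^{-1/2}\sum_js_jw_jw_j^\top$. By the matrix Khintchine inequality, this is $O(\sqrt{\log d/d})$ in expectation at every depth. Terms should therefore be summed before they are bounded.

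**Remainders.** Higher Taylor order does not make individual remainders small, because $(w_j\cdot\delta)^{2m}=1$ at $\delta=w_j$. However, few remainders can be large together. Their sum is at most the norm of the Gram matrix $((w_i\cdot w_j)^m)_{ij}$. For $N\le d^{O(1)}$ and a large constant $m$, this norm is $O(1)$ with high probability. An $\ell_1$ ball records this fact, whereas a box allows a total of $N$.

In a real network, each error also passes through all later nonlinearities. Controlling these interactions is the main task of the proof.

## 4 The SpectroGpt Approach

Set

$$N=dL,\qquad \kappa=d^{-1/16},\qquad R=d^{1/200},\qquad m=\Big\lfloor \frac{4\log N}{\log d}\Big\rfloor,\qquad \beta=\kappa^3\sqrt N .$$

Then

$$m\ge4,\qquad \kappa^{-2m}\le\sqrt N\le\kappa^{-2m-2},\qquad R=\kappa^{-0.08}. \tag{2}$$

> **Algorithm 1: Spectral bound propagation**
>
> **Input:** an input $x_0$ and reference weights $\theta_0$.
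> **Output:** a linearization constant $\Lambda\in[0,\infty]$.
>
> 1. Evaluate the reference model, recording $x_l$ and $h_l=h_l(x_l)$.
> 2. Set $X_0=\delta_x$ (§4.1).
> 3. For $l=0,\dots,L-1$, compute the polynomial $X_{l+1}$ by (4)–(6) (§4.2).
> 4. Compute $\mathcal E$ by (7). If $\mathcal E>\beta$, return $\infty$ (§4.3).
> 5. Return $\Lambda$ from (8).

### 4.1 Structured Representation

Let $\delta=(\delta_x,\delta_\theta)\in\mathbb R^n$ perturb the input and the weights. Let $\eta$ contain one error symbol for each entry of each $h_l$. We represent deviations from the reference execution by polynomials in $(\delta,\eta)$. The *grade* of a monomial is $\deg_\delta+2\deg_\eta$, and $P^{(k)}$ denotes the grade-$k$ part of $P$.

**Definition 1 (Spectral bound).** For a form $P$ of degree $k$ in $\delta$, let

$$\|P\|_*=\min\Big\{\sum_{i=0}^k\|T_i\| : P(\delta)=\sum_{i=0}^k\langle\delta^{\otimes i},T_i\,\delta^{\otimes(k-i)}\rangle\Big\}.$$

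If $P$ is homogeneous of degree $k$ in $\delta$ and $j$ in $\eta$, write $P=\sum_\iota\eta_{\iota_1}\cdots\eta_{\iota_j}P_\iota(\delta)$, with $P_\iota$ symmetric in the tuple $\iota$. Set $[\![P]\!]=R^k\max_\iota\|P_\iota\|_*$. For general $P$, add these values over its bihomogeneous parts.

It follows directly that

$$|P^{(k)}(\delta,\eta)|\le\lambda^k[\![P^{(k)}]\!]\qquad\text{if }\ \|\delta\|\le\lambda R,\ \ \|\eta\|_1\le\lambda^2 . \tag{3}$$

### 4.2 Fused Sublayer Transform

A *unit* is one attention head or one GELU neuron, taken across all tokens. There are at most $4N$ units. Each owns $O(1)$ rows of $W_l$ and $O(1)$ columns of $V_l$.

The *argument* $y_u$ of a unit $u$ lists the numbers $w\cdot\Pi x_{l,s}$, over its rows $w$ and all tokens $s$, together with the variances $\sigma(x_{l,s})$. Its output is $\varphi(y_u)$, where $\varphi$ is one of two fixed smooth maps, defined whenever the variance coordinates are nonnegative. Let $D=O(1)$ bound the number of arguments and outputs of a unit.

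**Lemma 1 (Taylor bounds).** There is a constant $B=B(S,d_h,\tau)\ge1$ such that $|\rho'|,|\rho''|\le B$ on $[0,\infty)$ and, coordinatewise for $y$ and $y+Y$ in the domain of $\varphi$,

$$\Big|\frac{\partial^\alpha\varphi(y)}{\alpha!}\Big|\le\big(B(1+\|y\|_\infty)\big)^{2|\alpha|+1},$$

$$\Big|\varphi(y+Y)-\sum_{|\alpha|<k}\frac{\partial^\alpha\varphi(y)}{\alpha!}Y^\alpha\Big|\le\big(B(1+\|y\|_\infty+\|Y\|_\infty)\big)^{2k+1}\|Y\|_\infty^k .$$

The proof is in §A.1.

Let $\Delta w$ and $\Delta V_l$ denote the blocks of $\delta_\theta$ belonging to $w$ and $V_l$. A state deviation $X_l$ changes $y_u$ by exactly the vector $Y_u$ with coordinates

$$Y^w_s=w\cdot\Pi X_{l,s}+d^{-1/2}\Delta w\cdot\Pi(x_{l,s}+X_{l,s}),\qquad Y^\sigma_s=\frac{2\,\Pi x_{l,s}\cdot X_{l,s}+\|\Pi X_{l,s}\|^2}{d}. \tag{4}$$

SpectroGpt approximates the change in the unit's output by

$$Q_u=\text{the terms of grade at most }7m\text{ in }\sum_{1\le|\alpha|<2m}\frac{\partial^\alpha\varphi(y_u)}{\alpha!}Y_u^\alpha . \tag{5}$$

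It collects these polynomials into $Q_l$ and sets

$$X_{l+1,s}=X_{l,s}+L^{-1/2}V_l(Q_{l,s}+\beta\eta_{l,s})+N^{-1/2}\Delta V_l(h_{l,s}+Q_{l,s}+\beta\eta_{l,s}). \tag{6}$$

### 4.3 Remainder Test and Output Bounds

Let $\nu_k=\max_{u,i}[\![Y^{(k)}_{u,i}]\!]$, where $i$ ranges over argument coordinates, and put

$$\nu'=\sum_{k\ge2}\nu_k,\qquad \tilde\nu=\sum_{k\ge1}\frac{\nu_k}{(R\kappa)^{k}},\qquad \Gamma=\Big(B\big(1+\max_u\|y_u\|_\infty+\nu_1+\nu'\big)\Big)^{4m+1}.$$

The bound on the total remainder is

$$\mathcal E=D\Gamma\Big(4^m\Big[\!\!\Big[\sum_{u,i}(Y^{(1)}_{u,i})^{2m}\Big]\!\!\Big]+4N(2\nu')^{2m}+4N(R\kappa)^{7m}(1+D\tilde\nu)^{2m}\Big). \tag{7}$$

For each row $w$ of $W_L$, define $Y^w$ and $Y^\sigma$ by (4) with $l=L$ and $s=S$. Let $z=w\cdot\Pi x_{L,S}$, $\sigma=\sigma(x_{L,S})$ and $P=\rho(\sigma)Y^w+\rho'(\sigma)zY^\sigma$. The algorithm returns

$$\Lambda=R^{-2}\max_w\Big([\![P-P^{(1)}]\!]+B[\![Y^\sigma]\!]\big(|z|[\![Y^\sigma]\!]+[\![Y^w]\!]\big)\Big). \tag{8}$$

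To verify a model $\theta$, possibly $\theta_0$ itself, SpectroGpt evaluates its margins $M_c$ and the reference gradients $\gamma_c=\nabla_x(f_{c_*}-f_c)(x_0;\theta_0)$. With $p'$ the dual exponent of $p\in[2,\infty]$, it reports

$$r^\pm=\min_{c\ne c_*}\frac{M_c\pm4\Lambda R^2}{\|\gamma_c\|_{p'}},\qquad\text{provided that}\quad\|\theta-\theta_0\|^2+(Sd)^{1-2/p}(r^+)^2\le R^2 . \tag{9}$$

If this condition fails or some $\gamma_c$ vanishes, it reports $r^-=0$ and $r^+=\infty$.

**Theorem 1 (Soundness).** For all $x_0$ and $\theta_0$, if $\Lambda<\infty$, then every logit satisfies

$$\big|f_c(x_0+\delta_x;\theta_0+\delta_\theta)-f_c(x_0;\theta_0)-\nabla f_c(x_0;\theta_0)\cdot\delta\big|\le\Lambda\|\delta\|^2\qquad\text{for }\|\delta\|\le R. \tag{10}$$

For every $\theta$ and $p\in[2,\infty]$, the reported bounds satisfy $r^-\le r_p\le r^+$.

*Proof.* Fix $\delta$, let $\lambda=\|\delta\|/R\le1$, and let $\|\eta\|_1\le\lambda^2$. Define the defect

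$$e_u(\eta)=\varphi(y_u+Y_u)-\varphi(y_u)-Q_u .$$

The point $y_u+Y_u$ is in the domain of $\varphi$, because its variance coordinates are $\sigma(x_{l,s}+X_{l,s})$. Each coordinate of $e_u$ has two parts.

The first is the Taylor remainder. By Lemma 1 and (3), it is at most

$$\Gamma\|Y_u\|_\infty^{2m}\le\Gamma\Big(4^m\sum_i(Y^{(1)}_{u,i})^{2m}+\lambda^2(2\nu')^{2m}\Big).$$

The second consists of the terms dropped in (5). Since $R\kappa\le1$, they total at most

$$\lambda^2\,\Gamma\sum_{r<2m}D^r\sum_{k_1+\dots+k_r>7m}\nu_{k_1}\cdots\nu_{k_r}\le\lambda^2\,\Gamma(R\kappa)^{7m}(1+D\tilde\nu)^{2m}.$$

Summing over all units gives $\|e(\eta)\|_1\le\lambda^2\mathcal E\le\lambda^2\beta$. Thus $\eta\mapsto e(\eta)/\beta$ maps the ball $\|\eta\|_1\le\lambda^2$ continuously into itself. By Brouwer's theorem, it has a fixed point.

At the fixed point, $\varphi(y_u)+Q_u+\beta\eta_u=\varphi(y_u+Y_u)$ for every unit. Induction on (6) then shows that $x_l+X_l(\delta,\eta)$ is the true perturbed state.

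The perturbed logit is therefore $\rho(\sigma+Y^\sigma)(z+Y^w)$. It differs from $\rho(\sigma)z+P$ by at most $B|Y^\sigma|(|z||Y^\sigma|+|Y^w|)$. By (3), it differs from $\rho(\sigma)z+P^{(1)}(\delta)$ by at most $\Lambda\|\delta\|^2$. This identifies $P^{(1)}$ as the derivative and proves (10).

Finally, the condition in (9) ensures that $\|(\delta_x,\theta-\theta_0)\|\le R$ whenever $\|\delta_x\|_p\le r^+$. Apply (10) to two logits, at $\delta_x$ and at $0$. The perturbed margin against $c$ is then within $4\Lambda R^2$ of $M_c+\gamma_c\cdot\delta_x$. Hölder's inequality gives $r_p\ge r^-$, and its equality case gives $r_p\le r^+$. ∎

### 4.4 Complexity

We count exact real operations, including evaluations of elementary functions. The polynomials have $O(d^2L)$ variables and degree at most $14m+2$, so they have $(dL)^{O(m)}$ coefficients. Power-series arithmetic gives the Taylor coefficients of $\varphi$.

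Each $\|P\|_*$ is the value of a semidefinite program, and is within a factor $(dL)^{O(m)}$ of the Euclidean norm of the coefficients of $P$. The ellipsoid method therefore finds a feasible solution within a factor two of optimal in $(dL)^{O(m)}$ operations. These overestimates preserve soundness and change only constants below.

For $L\le d^a$ we have $m\le4(a+1)$, so time and space are $d^{O((a+1)^2)}$.

## 5 Analysis

### 5.1 Setting

Fix $a>0$ and $C_0\ge1$, and let $d\to\infty$ with $L\le d^a$. The input is deterministic and *normalized*, meaning

$$\|x_{0,s}\|^2\le C_0d\ \text{ for all }s,\qquad \sigma(x_{0,S})\ge1/C_0 .$$

The reference weights $\theta_0$ are standard Gaussian. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-K})$ for every $K$. Such a statement extends by a union bound to polynomially many inputs fixed in advance. Constants may depend on $a$, $C_0$ and the fixed parameters of §2, but not on $d$ or $L$.

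### 5.2 RQ1: Does Precision Decay with Depth?

**Theorem 2 (Depth-uniform certificate).** In the setting of §5.1, for every $\varepsilon>0$, Algorithm 1 returns $\Lambda\le d^{-1/8+\varepsilon}$ w.o.p.

*Proof sketch.* We represent each Taylor term by a matrix and track the row and column norms of the resulting families. A matrix martingale inequality carries these norms through the residual stream with no loss in depth. In a product, each factor can be transposed without changing the polynomial. Suitable transpositions gain a factor $\kappa$ for each unit of grade. Near-orthogonality of the linear terms bounds the remaining tail in $\ell_1$. The full proof is in §§A.2–A.5.

### 5.3 RQ2: How Close Is the Certified Radius to the True Radius?

**Theorem 3 (Asymptotically exact verification).** In the setting of §5.1, the following holds w.o.p. For every $p\in[2,\infty]$, and every $\theta$ with $\|\theta-\theta_0\|\le d^{1/300}$ and margin at least $d^{-1/100}$ at $x_0$, SpectroGpt with reference $\theta_0$ reports

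$$0<r^-\le r_p\le r^+\le(1+d^{-1/10})\,r^- .$$

The model $\theta_0$ itself meets the margin condition with probability $1-O(d^{-1/100})$.

The proof is in §A.6. The model $\theta$ may depend arbitrarily on $\theta_0$ and $x_0$, so the theorem covers any training run that ends in this ball. The ball is large enough to fit arbitrary labels on $d^{1/200}$ well-conditioned inputs (Remark 1).

### 5.4 RQ3: Would Tighter First-Order Fusion Suffice?

**Theorem 4 (Limit of first-order fusion).** In the setting of §5.1, fix $\varepsilon>0$ and $p\in[2,\infty]$. With probability $1-o(1)$, no first-order analysis (1) of the model $\theta_0$ certifies an $\ell_p$ radius larger than $d^\varepsilon(d/L)^{1/4}\,r_p$.

*Proof sketch.* At Euclidean radius $\varrho$, each MLP sublayer has a remainder that moves a logit by about $\varrho^2/\sqrt{dL}$. Different sublayers attain these remainders at different inputs, but (1) allows all of them to occur together. The full proof is in §A.7.

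This theorem applies to ZonoGpt-F with any generator budget. It does not address the variants of [1] that use secant slopes.

## 6 Conclusion

For wide GPT models near initialization with fixed context length and head dimension, polynomial depth does not prevent asymptotically exact verification in polynomial time. Tightening first-order remainders is not enough to achieve this, but retaining nonlinear terms across sublayers is. Growing contexts, weights far from initialization, and practical running times remain open.

## References

[1] H. Duong, T. Le, T. Nguyen. ZonoGPT: Towards an abstract domain for verifying large GPT models. arXiv:2609.34457, 2026.

[2] A. Radford et al. Language models are unsupervised multitask learners. OpenAI, 2019.

[3] Z. Shi, H. Zhang, K.-W. Chang, M. Huang, C.-J. Hsieh. Robustness verification for transformers. ICLR, 2020.

[4] G. Bonaert, D. Dimitrov, M. Baader, M. Vechev. Fast and precise certification of transformers. PLDI, 2021.

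[5] M. Ataei. Conic certification of transformer attention. arXiv:2611.00585, 2026.

[6] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.

[7] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.

[8] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS, 2018.

[9] S. Singla, S. Feizi. Second-order provable defenses against adversarial attacks. ICML, 2020.

[10] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

[11] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[12] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.

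[13] G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. ICML, 2021.

[14] M. Berz, K. Makino. Verified integration of ODEs and flows using differential algebraic methods on high-order Taylor models. Reliable Computing 4, 1998.

[15] N. Kochdumper, C. Schilling, M. Althoff, S. Bak. Open- and closed-loop neural network verification using polynomial zonotopes. NFM, 2023.

[16] Z. Zhang, Y. Huang, P. Xie, W. Wu, A. Alanwar. Certified mechanistic interpretability: lifting single-input findings to bounded neighbourhoods. arXiv:2609.26112, 2026.

[17] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani. Weak decoupling, polynomial folds and approximate optimization over the sphere. FOCS, 2017.

[18] M. Junge, Q. Xu. Noncommutative Burkholder/Rosenthal inequalities. Annals of Probability 31, 2003.

[19] G. Pisier. *Introduction to Operator Space Theory.* Cambridge University Press, 2003.

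[20] P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

## A Proofs

### A.1 Taylor Bounds

*Proof of Lemma 1.* Move each coordinate of $y$ by a complex number of modulus at most $c(1+\|y\|_\infty)^{-2}$, for a small constant $c$. Every normalized preactivation and every attention score then moves by $O(c)$. Softmax remains holomorphic and bounded, since the real part of its denominator keeps at least half of its value.

For GELU, write $g(t)=\frac t2(1+\tanh\chi(t))$ with $\chi(t)=\sqrt{2/\pi}\,(t+0.044715t^3)$. On a thin strip around the real axis, $|\operatorname{Re}\chi(t)|\ge|\operatorname{Re}t|/2$, and $\operatorname{Im}\chi(t)$ is small when $|\operatorname{Re}t|\le1$. Hence $\tanh\chi$ is holomorphic and bounded on that strip.

So $\varphi$ is holomorphic and $O(1+\|y\|_\infty)$ on the polydisc. Cauchy's estimate gives the first bound. Applying it along the direction $Y$ at each point of the segment $[y,y+Y]$ bounds the Lagrange remainder and gives the second. ∎

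### A.2 Probabilistic Tools

From now on we work in the setting of §5.1. For deterministic $b>0$, write $\xi\prec b$ if

$$(\mathbb E|\xi|^q)^{1/q}\le C_{\varepsilon,q}\,d^\varepsilon b\qquad\text{for all }\varepsilon>0,\ q\ge1,$$

uniformly in all indices. This relation is preserved by bounded numbers of sums and products, and by maxima over $d^{O(1)}$ indices. It implies $|\xi|\le d^\varepsilon b$ w.o.p. A bound containing $d^{\pm o(1)}$ is asserted with $d^{\pm\varepsilon}$ for every fixed $\varepsilon>0$.

**Families.** A *family* $F=(F_i)$ consists of $d^{O(1)}$ matrices of a common shape, with $d^{O(1)}$ rows and columns. Define

$$\|F\|_r=\Big\|\sum_iF_iF_i^\top\Big\|^{1/2},\qquad\|F\|_c=\Big\|\sum_iF_i^\top F_i\Big\|^{1/2},\qquad\|F\|_\infty=\max_i\|F_i\| .$$

The first two are the spectral norms of the family arranged in one block row and in one block column. Transposing every member exchanges them. A linear map acting on the index $i$ increases either by at most its spectral norm. We also have

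$$\|(F_i\otimes F_i')_i\|_r\le\|F\|_r\|F'\|_\infty,\qquad\Big\|\sum_iF_i\otimes F_i'^\top\Big\|\le\|F\|_r\|F'\|_r . \tag{11}$$

The first inequality follows from $F_i'F_i'^\top\preceq\|F'\|_\infty^2I$. It also holds for $\|\cdot\|_c$, and with the factors in either order. For the second, multiply the block row $(F_i\otimes I)$ by the block column $(I\otimes F_i'^\top)$.

**Martingales.** Let $\|\cdot\|_{S_q}$ be the Schatten norm and $\|M\|_{(q)}=(\mathbb E\|M\|_{S_q}^q)^{1/q}$. The Junge–Xu inequality [18] states that, for $q\ge2$ and matrix martingale differences $Z_i$,

$$\Big\|\sum_iZ_i\Big\|_{(q)}\le C_q\Big[\Big(\sum_i\|Z_i\|_{(q)}^q\Big)^{1/q}+\Big\|\Big(\sum_i\mathbb E_{i-1}Z_i^\top Z_i\Big)^{1/2}\Big\|_{(q)}+\Big\|\Big(\sum_i\mathbb E_{i-1}Z_iZ_i^\top\Big)^{1/2}\Big\|_{(q)}\Big]. \tag{12}$$

The constant is independent of the dimensions. For our matrices, the Schatten and spectral norms differ by a factor $d^{O(1/q)}$. Taking $q$ large gives two consequences.

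- **(G)** If $w\sim\mathcal N(0,I_d/d)$ is independent of $F$ and $\|F\|_r+\|F\|_c\prec b$, then $\|\sum_ow_oF_o\|\prec b/\sqrt d$.
- **(M)** A sum of at most $L$ vector martingale differences, each of norm $\prec b/\sqrt L$, has norm $\prec b$.

**The reference execution.** Standard Gaussian matrix bounds give $\|W_l\|,\|V_l\|\prec1$. Given the earlier sublayers, $w\cdot\operatorname{LN}(x_{l,s})$ is Gaussian with variance at most one. Since $|g(t)|\le|t|$ and attention averages its values, the entries of $h_l$ are $\prec1$. By (M), $\|x_l\|\prec\sqrt d$.

It follows that $\|y_u\|_\infty\prec1$, and by Lemma 1 all Taylor coefficients in (5) are $\prec1$. The Jacobian of LayerNorm has norm at most $\tau^{-1/2}$. Thus the state Jacobian $Dh_l=Dh_l(x_l)$ satisfies $\|Dh_l\|\prec1$.

### A.3 Propagation Across Depth

**Lemma 2 (Propagation).** Let $G_l$ be a family indexed by state coordinates and determined by the sublayers before $l$. Let $H_l$ be a family indexed by the entries of $h_l$ and determined by those sublayers and $W_l$. Let $H$ be the union of all $H_l$, and define

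$$X_l=G_l+L^{-1/2}\sum_{t<l}V_t\,(Dh_t\,X_t+H_t). \tag{13}$$

If $\|G_l\|_c\prec b_0$, $\|H\|_c\prec\sqrt N\,b_1$ and $\|H\|_r\prec\sqrt N\,b_2$, then

$$\|X_l\|_c\prec b_0+\sqrt d\,b_1+b_2 .$$

The same holds with $r$ and $c$ exchanged.

*Proof.* Arrange each family in one block column. Write $X_l=G_l+M_l'+M_l$, where $M'_l$ collects the terms $H_t$ and $M_l$ collects the terms $Dh_tX_t$.

*Source terms.* For one token $s$, let $Z_t=L^{-1/2}V_tH_{t,s}$. Averaging over $V_t$ gives

$$\mathbb E\,Z_t^\top Z_t=\frac1L\sum_jH_{t,s,j}^\top H_{t,s,j},\qquad\mathbb E\,Z_tZ_t^\top=\frac1N\,I_d\otimes\sum_jH_{t,s,j}H_{t,s,j}^\top .$$

Also $\|Z_t\|\le L^{-1/2}\|V_t\|\|H\|_c$. Hence (12) gives $\|M_l'\|\prec\sqrt d\,b_1+b_2$.

*Feedback terms.* Fix $q\ge2$ and reveal the weights one unit at a time. Split $M_l$ according to the kind of unit, the input and output tokens, and the positions of the row and column within the unit. This gives $O(1)$ martingales, with increments of the form

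$$Z_u=L^{-1/2}\,\zeta\;v\otimes K,\qquad K=\sum_{o=1}^dw_oF_o .$$

Here $w$ and $v$ are a row and a column owned by a unit $u$ of sublayer $t$. The family $F$ is the LayerNorm Jacobian applied to one token of $X_t$, so $\|F\|_{S_q}\le\tau^{-1/2}\|X_t\|_{S_q}$. The scalar $\zeta$ is a first derivative of GELU or of a head, evaluated at the normalized preactivations.

Condition on the earlier units. Then $F$ is fixed, and $v$ is independent of $(w,\zeta)$. All moments of $\zeta$ are bounded by constants, because it grows polynomially in Gaussians of variance at most one. Cauchy–Schwarz and the equivalence of Gaussian moments give $\mathbb E\,\zeta^2\|K\xi\|^2\le C\,\mathbb E\|K\xi\|^2$ for every vector $\xi$, and likewise for $K^\top$. Therefore

$$\mathbb E\,Z_u^\top Z_u\preceq\frac C{dL}\sum_oF_o^\top F_o,\qquad\mathbb E\,Z_uZ_u^\top\preceq\frac C{d^2L}\,I_d\otimes\sum_oF_oF_o^\top .$$

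Hölder's inequality and superadditivity of $A\mapsto\operatorname{tr}A^{q/2}$ on positive semidefinite matrices give

$$\sum_o\|F_o\|_{S_q}^2\le d^{1-2/q}\Big(\sum_o\|F_o\|_{S_q}^q\Big)^{2/q}\le d^{1-2/q}\|F\|_{S_q}^2 . \tag{14}$$

So both conditional variances have $S_{q/2}$ norm at most $C\|F\|_{S_q}^2/(dL)$.

By (12) and (14),

$$\mathbb E\|K\|_{S_q}^q\le C\Big(d^{-1}\sum_o\|F_o\|_{S_q}^2\Big)^{q/2}\le C\|F\|_{S_q}^q/d .$$

Using Cauchy–Schwarz and Gaussian moment equivalence again, $\mathbb E\|Z_u\|_{S_q}^q\le CL^{-q/2}\|F\|_{S_q}^q/d$.

Each sublayer has at most $4d$ units. Substituting these three estimates into (12) yields

$$\|M_l\|_{(q)}^2\le\frac CL\sum_{t<l}\|X_t\|_{(q)}^2 ,$$

with $C$ independent of $d$ and $L$. The discrete Grönwall inequality gives $\|X_l\|_{(q)}\le C'\max_t\|G_t+M_t'\|_{(q)}$. Since $q$ is arbitrary, the claim follows. Transposing all members gives the second statement. ∎

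### A.4 Decay with Grade

We represent a collection of polynomials $(P_i)$ as a sum of expressions

$$\eta_{\iota_1}\cdots\eta_{\iota_j}\,\langle\delta^{\otimes b},T_i\,\delta^{\otimes b'}\rangle .$$

Each family $T=(T_i)$ is called a *piece*. There will be $O(1)$ pieces for each tuple $\iota$, with labels and shapes that depend on neither the sublayer nor the random weights. We use three facts:

- Transposing a piece leaves its polynomial unchanged.
- Multiplying polynomials takes Kronecker products of pieces and concatenates their tuples.
- If all pieces of grade $k$ satisfy $\|T\|_\infty\prec b$, then $[\![P_i^{(k)}]\!]\prec R^kb$. This holds because symmetrization in $\iota$ is an average.

**Lemma 3 (State pieces).** The states $X_l$ have representations, determined by the sublayers before $l$, with the following properties. The grade-one part is a family of column vectors with $\|T\|_r\prec1$. Every piece of grade $k\ge2$ satisfies

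$$\|T\|_r\prec\sqrt d\,\kappa^{k+1},\qquad\|T\|_c\prec\sqrt d\,\kappa^k . \tag{15}$$

Since $\sqrt d=\kappa^{-8}$, the first bound in (15) then also holds for $k=1$.

*Proof.* Steps 1–3 bound the pieces built from state pieces that already have these properties. Step 4 carries out the induction. Families of arguments and outputs are indexed by the units of one kind in *all* sublayers, with the coordinate within the unit fixed. We write $\mathbf e_i$ for the standard basis of $\mathbb R^n$.

**Step 1: Arguments.** Call the grade-one part of $Y_s^w$ *raw*. Call an argument piece of grade $k$ *damped* if

$$\|T\|_\infty\prec\kappa^k,\qquad\|T\|_r\prec\sqrt N\,\kappa^{k+1}. \tag{16}$$

We show that every other piece of (4) is damped.

- *The term $w\cdot\Pi X$, with $k\ge2$.* The first bound follows from (G) and (15). Within one sublayer, the row norm is at most $\|W_l\|\|X\|_r\prec\sqrt d\,\kappa^{k+1}$. Summing squares over sublayers gives the second bound.

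- *The term $d^{-1/2}\Delta w\cdot\Pi X$, with $X$ of grade $k-1\ge1$.* Use the matrix $d^{-1/2}\sum_o\mathbf e_{(w,o)}\otimes(\Pi X)_o^\top$. Its norm is at most $d^{-1/2}\|X\|_r\prec\kappa^k$. Different units have disjoint row supports, so $\|T\|_r=\|T\|_\infty\prec\kappa^k\le\sqrt N\kappa^{k+1}$.

- *The terms of $Y^\sigma$.* The linear term has norm at most $2\|x_{l,s}\|\|X\|_r/d\prec\kappa^{k+1}$. For the quadratic term, use $d^{-1}\sum_o(\Pi X)_o\otimes(\Pi X')_o^\top$, whose norm is $\prec\kappa^{k+2}$ by (11). In both cases,

$$\|T\|_\infty\prec\kappa^{k+1}\qquad(k\ge1), \tag{17}$$

which implies (16).

A raw piece consists of the column vectors

$$A_u=\sum_o(\Pi w)_oX^{(1)}_{l,s,o}+d^{-1/2}\sum_o(\Pi x_{l,s})_o\,\mathbf e_{(w,o)},\qquad\|A_u\|\prec1 .$$

Let $u'\ne u$ lie in the same or an earlier sublayer. Then $A_{u'}$ vanishes on the block $\Delta w$, and $w$ is independent of $(X_l^{(1)},A_{u'})$. Hence $\langle A_u,A_{u'}\rangle=w\cdot\xi$, where $\xi$ is independent of $w$ and $\|\xi\|\le\|X_l^{(1)}\|_r\|A_{u'}\|\prec1$. It follows that $|\langle A_u,A_{u'}\rangle|\prec d^{-1/2}=\kappa^8$.

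For a Kronecker product $T$ of $j\ge1$ raw pieces, $\|T\|_r^2$ is the norm of its Gram matrix. Bounding that norm by absolute row sums and using (2) gives

$$\|T\|_r^2\prec1+N\kappa^{8j},\qquad\text{so}\qquad\|T\|_r\prec\sqrt N\,(\kappa^{2m}+\kappa^{4j}). \tag{18}$$

**Step 2: Unit outputs.** A piece $T$ of $Q^{(k)}$ is a Taylor coefficient times a Kronecker product of at most $2m-1$ argument pieces. We claim that its factors can be oriented so that

$$\|T\|_r\prec\sqrt N\,\kappa^{k+1}\quad(k\ge1),\qquad\|T\|_c\prec\sqrt N\,\kappa^k\quad(k\ge2). \tag{19}$$

Suppose that $j$ factors are raw. The damped factors then have total grade $k-j$. We apply the first inequality in (11) in three cases.

- *Case $j=0$.* For the row norm, use the row bound in (16) on one factor and the maximum bound on the others. For the column norm, use $\|T\|_c\le2\sqrt N\|T\|_\infty\prec\sqrt N\kappa^k$.

- *Case $j=1$.* Keep the raw factor as a column. By (18), $\|T\|_r\prec\sqrt N\kappa^4\kappa^{k-1}$, whatever the orientation of the other factors. If $k\ge2$, there is a damped factor, say of grade $k_1$. Transpose it, so that its column norm is $\prec\sqrt N\kappa^{k_1+1}$. The other factors contribute $\kappa^{k-1-k_1}$, giving $\|T\|_c\prec\sqrt N\kappa^k$.

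- *Case $j\ge2$.* Keep $\lfloor j/2\rfloor$ raw factors as columns and transpose the other raw factors. Apply (18) to the columns for $\|T\|_r$ and to the rows for $\|T\|_c$. Both norms are $\prec\sqrt N(\kappa^{2m}+\kappa^{4\lfloor j/2\rfloor})\kappa^{k-j}$. This is at most $2\sqrt N\kappa^{k+1}$, because $j+1\le2m$ and $j+1\le4\lfloor j/2\rfloor$.

A piece of $\beta\eta$ has grade two and a single nonzero entry, $\beta=\sqrt N\kappa^3$. It therefore also satisfies (19).

**Step 3: Perturbations of $V_l$.** Let $F$ be a piece of $h+Q+\beta\eta$ of grade $k-1$. Summing the last term of (6) over the sublayers before $l$ gives the grade-$k$ piece

$$G_{l,s,o}=N^{-1/2}\sum_{t<l}\sum_j\mathbf e_{(V_t,o,j)}\otimes F_{t,s,j}.$$

Each member has norm at most $\|F\|_c/\sqrt N$, and different values of $o$ have disjoint row supports. Thus

$$\|G_l\|_r\le\sqrt{S/N}\,\|F\|_c,\qquad\|G_l\|_c\le\sqrt{Sd/N}\,\|F\|_c .$$

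For $k=1$ we have $F=h$, so $\|G_l\|_r\prec1$. For $k\ge2$, take $F$ to be the transpose of a piece from Step 2. Then $\|F\|_c\prec\sqrt N\kappa^k$, and $G_l$ satisfies (15) because $\sqrt d\,\kappa\ge1$.

**Step 4: Induction on grade.** Let $k\le7m$. By the chain rule, the terms of $Q_l^{(k)}$ involving $X_l^{(k)}$ are exactly $Dh_l\,X_l^{(k)}$. Hence $X^{(k)}$ satisfies (13), where $H$ contains the other grade-$k$ terms of $Q+\beta\eta$. The family $G$ contains the terms of Step 3 and, when $k=1$, the input $\delta_x$.

Both $G$ and $H$ use only state pieces of lower grade, and they depend on the weights as Lemma 2 requires. Since (13) is linear, we solve it separately for each of their pieces. The solutions are the pieces of $X^{(k)}$, and there are again $O(1)$ for each tuple.

For $k=1$, the pieces of $H$ come from $d^{-1/2}\Delta w\cdot\Pi x_{l,s}$. They are columns of norm $\prec1$ with disjoint supports, so $\|H\|_r\prec1$ and $\|H\|_c\prec\sqrt N$. Also $\|G_l\|_r\prec1$. Lemma 2 gives $\|X_l^{(1)}\|_r\prec1$.

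For $2\le k\le7m$, the pieces of $H$ satisfy (19) and those of $G$ satisfy (15). Lemma 2 gives

$$\|T\|_r\prec\sqrt d\,\kappa^{k+1}+\kappa^k,\qquad\|T\|_c\prec\sqrt d\,\kappa^k+\kappa^{k+1},$$

which implies (15). The only remaining grade is $7m+1$, and it consists entirely of terms from Step 3. ∎

### A.5 The Remainder Test Succeeds

*Proof of Theorem 2.* By Lemma 3 and Step 1 of its proof, $\nu_1\prec R$ and $\nu_k\prec(R\kappa)^k$ for $k\ge2$. Therefore

$$\nu'\prec(R\kappa)^2,\qquad\tilde\nu\prec\kappa^{-1},\qquad\Gamma\prec R^{4m+1}.$$

For a raw coordinate, the matrix $\sum_uA_u^{\otimes m}(A_u^{\otimes m})^\top$ represents $\sum_u(A_u\cdot\delta)^{2m}$. Using (18) for these coordinates and (17) for the variance coordinates gives

$$\Big[\!\!\Big[\sum_{u,i}(Y_{u,i}^{(1)})^{2m}\Big]\!\!\Big]\prec R^{2m}(1+N\kappa^{4m}).$$

Substitute these bounds into (7) and use (2):

$$\frac{\mathcal E}{\sqrt N}\prec R^{4m+1}\big(R^{2m}\kappa^{2m}+R^{4m}\kappa^{2m-2}+R^{7m}\kappa^{3m-2}\big)\le3R^{8m+1}\kappa^{2m-2}.$$

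The last step uses $R^3\kappa\le1$. Since $R=\kappa^{-0.08}$ and $m\ge4$,

$$\mathcal E/\beta\prec\kappa^{1.36m-5.08}\le\kappa^{0.36}.$$

Thus the test succeeds w.o.p.

The maximum bounds of Step 1 hold for every row $w$ of every $W_l$, including $l=L$. They give

$$[\![Y^w]\!]\prec R,\qquad[\![Y^\sigma]\!]\prec R\kappa^2,\qquad[\![P-P^{(1)}]\!]\prec R^2\kappa^2 . \tag{20}$$

Hence the expression in (8) is $\prec\kappa^2=d^{-1/8}$. ∎

The same estimates give $[\![P^{(1)}]\!]\prec R$, so $\|\nabla f_c\|\le d^{o(1)}$ w.o.p.

### A.6 Gradients and Margins

Let $J_{k,l}$ be the Jacobian of $x_{k,S}$ with respect to $x_{l,S}$, for $l\le k$. By causality, a change to the last token affects no other token.

**Lemma 4 (Nondegeneracy).**

1. We have $\|J_{k,l}\|\prec1$. If the unit vectors $e,e'$ are determined by the sublayers before $l$, then $|e\cdot(J_{k,l}-I)e'|\prec d^{-1/2}$.
2. For a deterministic unit vector $e$, we have $|e\cdot(x_{k,S}-x_{0,S})|\prec1$.
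3. Let $w$ be a row of $W_l$, or the difference of two distinct rows. The gradient $\gamma$ of $w\cdot\operatorname{LN}(x_{l,S})$ with respect to $x_{0,S}$ satisfies $\|\gamma\|\prec1$, and $\|\gamma\|_1\ge d^{1/2-o(1)}$ w.o.p.

*Proof.* The norm bound in (1) is Lemma 2 with $H=0$, taking $G_k$ to be the rows of the identity for $k\ge l$ and zero for $k<l$. The scalars in (1) and (2) are martingales. Their increments are conditionally Gaussian, with variances $\prec1/(dL)$ and $\prec1/L$ respectively. Now apply (M).

For (3), write $\gamma=M^\top w$ with $M=D\!\operatorname{LN}(x_{l,S})J_{l,0}$. This matrix is independent of $w$ and has norm $\prec1$. Hence $\|\gamma\|\prec1$ and $\|\gamma\|_\infty\prec d^{-1/2}$.

By (1), all diagonal entries of $J_{l,0}$ are at least $1/2$ w.o.p. The LayerNorm Jacobian is symmetric and equals $\rho I$ on a subspace of codimension at most two, where $\rho=\rho(\sigma(x_{l,S}))$ satisfies $1/\rho\prec1$. Consequently, w.o.p.,

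$$\|M\|_F^2\ge\rho^2\big(d/4-2\|J_{l,0}\|^2\big)\ge d^{1-o(1)} .$$

Gaussian concentration gives $\|\gamma\|\ge d^{-o(1)}$ w.o.p. Finally, $\|\gamma\|_1\ge\|\gamma\|^2/\|\gamma\|_\infty$. ∎

*Proof of Theorem 3.* Theorem 2 gives $\Lambda R^2\le d^{-1/9}$ w.o.p. The reference logits and their gradient norms are at most $d^{o(1)}$. By (10), $M_c\le d^{1/300+o(1)}$ simultaneously for all $\theta$ in the ball.

Apply Lemma 4(3) to every pair of classes. Since $\|\gamma_c\|_{p'}\ge(Sd)^{-1/p}\|\gamma_c\|_1$,

$$(Sd)^{1/2-1/p}\,r^+\le\frac{\sqrt{Sd}\,(M_c+4\Lambda R^2)}{\|\gamma_c\|_1}\le d^{1/300+o(1)} .$$

So the condition in (9) holds for all such $\theta$ and all $p$. If the margin is at least $d^{-1/100}$, then $r^->0$ and, for large $d$,

$$\frac{r^+}{r^-}\le\frac{d^{-1/100}+4d^{-1/9}}{d^{-1/100}-4d^{-1/9}}\le1+d^{-1/10}.$$

For the last claim, apply Lemma 4(2) with $e$ parallel to $\Pi x_{0,S}$. This gives $\sigma(x_{L,S})\ge1/(2C_0)$ w.o.p. Given all sublayers, each difference of two reference logits is then Gaussian with variance bounded below by a constant. Hence

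$$\Pr[\text{the margin of }\theta_0\text{ is less than }t]=O(t+d^{-1}). \tag{21}$$

Take $t=d^{-1/100}$. ∎

**Remark 1 (The ball contains trained models).** Fix $T\le d^{1/200}$ normalized inputs. Let $U_l$ be the matrix with rows $\Pi x^{(i)}_{l,S}/\sqrt d$, and suppose $U_0U_0^\top\succeq I/C_0$. By Lemma 4(2), $\|(U_L-U_0)U_0^\top\|\prec T/\sqrt d$. So w.o.p., for every unit vector $v$,

$$\|U_L^\top v\|\ge\frac{\langle U_L^\top v,U_0^\top v\rangle}{\|U_0^\top v\|}\ge\frac1{2\sqrt{C_0}} .$$

LayerNorm multiplies each row by at least $d^{-o(1)}$. The minimum-norm head update that fits any target logits in $[-1,1]$ therefore has $\|\theta-\theta_0\|\le\sqrt T\,d^{o(1)}<d^{1/300}$.

### A.7 First-Order Fusion

*Proof of Theorem 4.* Every first-order analysis is sound, so we may assume $d^\varepsilon(d/L)^{1/4}\le1$. Put

$$\varrho=d^{\varepsilon/2}(d/L)^{1/4}\le d^{-\varepsilon/2}.$$

By (21), the margin is at least $1/\log d$ with probability $1-o(1)$. In that case, (9) and $\|\gamma_c\|_{p'}\le(Sd)^{1/2-1/p}\|\gamma_c\|$ give $r_p\ge d^{1/p-1/2-o(1)}$. A ball of radius $d^\varepsilon(d/L)^{1/4}r_p$ then contains the cube $\|\delta_x\|_\infty\le\varrho/\sqrt d$. We show that no set containing this cube can be certified.

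**One remainder for each MLP sublayer.** Since $g''(0)=\sqrt{2/\pi}$, there is $c>0$ with $g''\ge1/2$ on $[-2c,2c]$. In each MLP sublayer $l$, choose the first row $w$ for which $t_0=w\cdot\operatorname{LN}(x_{l,S})$ lies in $[-c,c]$. Such a row exists w.o.p.

Let $\gamma$ be its gradient from Lemma 4(3), and perturb only the last input token, by $\varrho\,d^{-1/2}\operatorname{sign}(\gamma)$. Let $X$ be the resulting change in $x_{l,S}$ and $t$ the change in $t_0$. Set $\bar t=w\cdot D\!\operatorname{LN}(x_{l,S})X$.

The proof of Theorem 1 expresses these deviations through the polynomials (4), with $\lambda\le\varrho/R$. Its output estimate applies to this row as well. Together with (20), it shows that $t$ is within $\kappa^2\varrho^2d^{o(1)}$ of $\varrho\|\gamma\|_1/\sqrt d$. Hence, w.o.p.,

$$\varrho\,d^{-o(1)}\le t\le\varrho\,d^{o(1)}\le c .$$

With $z=w\cdot\Pi x_{l,S}$, Taylor's theorem for $\rho$ gives

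$$|t-\bar t|\le B\Big(|z|\frac{\|\Pi X\|^2}d+|z||Y^\sigma|^2+|Y^\sigma||Y^w|\Big)\le\kappa^2\varrho^2d^{o(1)} .$$

The last inequality uses (3), (20), and the bound (17) for the quadratic part of $Y^\sigma$.

Let $\psi$ be the first-order remainder of $h_l$ at this perturbed state. It is supported on the last token, and its chosen coordinate is

$$g(t_0+t)-g(t_0)-g'(t_0)\bar t\ \ge\ t^2/4-O(|t-\bar t|)\ \ge\ \varrho^2d^{-o(1)} .$$

The set $\mathcal R_l$ therefore contains $\pm e_l$ on the last token, where $e_l=L^{-1/2}V_l\psi$. Since $\psi$ is independent of $V_l$, w.o.p.

$$\|\Pi e_l\|\ge\|e_l\|/2\ge\varrho^2L^{-1/2}d^{-o(1)} .$$

**Accumulation.** Let $\tilde e_l=J_{L,l+1}e_l$. Lemma 4(1), applied to the directions of $\Pi e_l$ and $e_l$, gives $\|\Pi\tilde e_l\|\ge\|e_l\|/4$ w.o.p. Every $\mathcal R_l$ contains zero. By (1), for every choice of signs, $\mathcal Z_L$ contains a state whose last token is $x_{L,S}+\sum_l\pm\tilde e_l$.

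Let $b$ be the difference of two distinct rows of $W_L$. Given all sublayers, each of the $L/2$ numbers $b\cdot\Pi\tilde e_l$ is a centered Gaussian with standard deviation at least $\varrho^2(dL)^{-1/2}d^{-o(1)}$. Its absolute value falls below $1/\log d$ times its standard deviation with probability $O(1/\log d)$. By Markov's inequality, with probability $1-o(1)$ this happens for at most half of them. Then

$$\sum_l|b\cdot\Pi\tilde e_l|\ge\varrho^2\sqrt{L/d}\;d^{-o(1)}=d^{\varepsilon-o(1)},$$

whereas $|b\cdot\Pi x_{L,S}|\prec1$. LayerNorm multiplies $\Pi x$ by a positive scalar, so this logit difference takes both signs on $\mathcal Z_L$. A union bound over the pairs of classes completes the proof. ∎

## B Related Work

**Transformer verification.** Linear bounds [3], zonotopes [1, 4] and polynomial zonotopes [16] give sound certificates whose tightness is assessed mainly by experiment. Ataei [5] proves second-order accuracy of a conic relaxation for one head. That paper also shows that per-operation relaxations pay a sum of maxima, the mechanism that Theorem 4 quantifies across depth.

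**Limits of verification.** Salman et al. [7] study the barrier for single-neuron convex relaxations. Raghunathan et al. [8] separate linear and semidefinite relaxations on random networks with one hidden layer. Soltanalian [6] shows that exact ReLU verification remains hard when noise is added to worst-case weights. Our model reverses that order: the weights are random and the later change is worst-case.

**Random networks.** Adversarial examples in random networks are established in [11, 12], and probabilistic lower bounds on their distance in [13]. These results concern most draws of the weights and do not certify a given model. The closest precursors are the curvature certificates of Singla and Feizi [9] and the Hessian bounds of Liu, Zhu and Belkin [10] for wide smooth networks. The latter use an $\ell_1$–$\ell_\infty$ pairing akin to our remainder ball. Both build on layerwise norm bounds, whose products can grow exponentially with depth. Martingale stability under $L^{-1/2}$ scaling is studied in [20].

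**Our approach.** Fusing residual components follows [1]. Taylor models and fixed-point validation are due to Berz and Makino [14], and polynomial error symbols appear in [15]. Bounding forms through matrix representations is standard [17], as are row and column norms and the inequalities (11) [19]. The new ingredients are the single symbolic $\ell_1$ remainder ball and the orientation argument of Lemma 3, which makes the certified Taylor terms decay geometrically at every polynomial depth. To our knowledge, Theorem 3 is the first guarantee of asymptotically exact polynomial-time verification for randomly initialized deep transformers.
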